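\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Lap}{\mathcal{L}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Stochastic Volatility Removes Aliasing in Gamma-Tailed\\ Brownian Semistationary Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Power variations of a Brownian semistationary process are normalised by a scale factor, the standard deviation of one increment. The existing non-parametric estimator of this factor needs a long record at the finest frequency. We ask whether a long record on a fixed coarse grid would do. For constant volatility it would not: because of aliasing, such a record can be compatible with every value of the smoothness parameter. We show that every non-constant ergodic volatility, independent of the driving noise and with a finite fourth moment, removes the aliasing within the class of kernels with a tail of gamma type. These kernels are unrestricted on bounded intervals. The second and fourth moments on one grid determine the scale factor at all frequencies, and the law on the grid determines the laws of the continuous time process and of its volatility. Under a mixing condition we construct a consistent estimator and obtain feasible limit theorems. We also prove that no estimator attains a uniform polynomial rate.
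\end{abstract}

\section{Introduction}
This article concerns the information carried by low frequency observations of a \textit{Brownian semistationary} ($\mathcal{BSS}$) process
$$Y_t=\int_{-\infty}^t g(t-s)\sigma_s\dd W_s .$$
Here $W$ is a Brownian motion on the line, $g$ is a deterministic kernel and $\sigma$ is a stationary volatility process, normalised so that $\E[\sigma_0^2]=1$. The model is due to Barndorff-Nielsen and Schmiegel \cite{BS}, who proposed it for turbulence.

Inference on $\sigma$ rests on the realised power variation and the \textit{scale factor},
$$V(Y,p;\Delta_n)(t)=\sum_{i=1}^{\lfloor t/\Delta_n\rfloor}|Y_{i\Delta_n}-Y_{(i-1)\Delta_n}|^p,\qquad \tau(\delta)=\sqrt{\E[(Y_\delta-Y_0)^2]}.$$
Suppose that $g(x)$ behaves like $x^\alpha$ near zero, and let $m_p$ be the $p$th absolute moment of $N(0,1)$. Under the regularity conditions of \cite[Theorems 3.1 and 3.2]{CHPP}, which build on \cite{BCP}, one has as $\Delta_n\to0$
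\begin{gather}
\Delta_n\tau(\Delta_n)^{-p}V(Y,p;\Delta_n)(t)\xrightarrow{u.c.p.}m_p\int_0^t\sigma_s^p\dd s,\label{lln}\\
\Delta_n^{-1/2}\Big(\Delta_n\tau(\Delta_n)^{-p}V(Y,p;\Delta_n)(t)-m_p\int_0^t\sigma_s^p\dd s\Big)\xrightarrow{st}\Lambda_p\int_0^t\sigma_s^p\dd W'_s,\label{clt}
\end{gather}
with a constant $\Lambda_p$ and an independent Brownian motion $W'$. These statements are infeasible, since $\tau$ depends on the unknown kernel. One remedy is to cancel $\tau$ by taking ratios \cite{BPS}. Murray, Passeggeri, Veraart and Pakkanen \cite{MPVP} instead estimate $\tau(\Delta_n)$ by an empirical standard deviation. This avoids a parametric form for $g$, but it requires a record whose span tends to infinity and which is sampled throughout at the fine mesh $\Delta_n$.

Long records are often coarse. We therefore ask: \textit{can the scale factor at a fine mesh be learned, non-parametrically, from a long record at a fixed mesh $\Delta$?} The expected answer is no. The value $\tau(\delta)$ depends on the autocovariance at lag $\delta<\Delta$, and no two observations are that close. This is the aliasing problem. It is classically met by a finite-dimensional model \cite{Ph,HS} or by random sampling times \cite{SS}. Accordingly, the non-parametric kernel estimators of \cite{BFK} let the mesh tend to zero, while the low frequency method of \cite{BPW} estimates the driving noise and takes the kernel as given.

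There are indications that non-Gaussianity helps. Hinich and Wolinsky \cite{HW} use the bispectrum to detect aliasing, and \cite[Section 4.4]{VSW} raises the problem of recovering the aliased components. For subsampled vector autoregressions, independent non-Gaussian shocks can identify the coefficient matrix \cite{Gong}. We know of no corresponding result for volatility modulated processes, where both the kernel and the serial dependence of the noise are unknown and infinite-dimensional.

We show that the answer is yes as soon as the volatility is stochastic. The condition on the kernel concerns only its tail, which must resemble $x^\beta e^{-\lambda x}$ with unknown $\lambda>0$ and unknown $\beta\notin\Z$. The exponent $\beta$ need not be related to $\alpha$. The volatility is independent of $W$, as in \cite[Proposition 2.3]{MPVP}, but it may be rough, discontinuous or of long memory.

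Section 2 contains the identification theorems, an estimator, and feasible versions of \eqref{lln} and \eqref{clt} that use fine data only on $[0,t]$. Section 3 uses the gamma kernel to mark the limits of these results: identification fails for constant volatility, it can fail for the Ornstein--Uhlenbeck kernel, and estimation is necessarily slow. Section 4 concludes, and the proofs are collected in Section 5.

\section{Model and theoretical results}
\subsection{Brownian semistationary processes}
Kernels are real functions in $L^2(0,\infty)$, extended by zero to $\R$. We impose the following condition on the volatility.

\medskip\noindent\textbf{(V)} The process $\sigma$ is non-negative, c\`adl\`ag, strictly stationary and independent of $W$, with $\E[\sigma_0^2]=1$ and $\E[\sigma_0^4]<\infty$. The function $c(t)=\Cov(\sigma_0^2,\sigma_t^2)$ satisfies $t^{-1}\int_0^tc(s)\dd s\to0$ as $t\to\infty$.

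\medskip
The last requirement holds for every ergodic $\sigma$. The function $c$ is continuous, so $c(t)=\int e^{i\xi t}F(\mathrm{d}\xi)$ for a finite symmetric measure $F$, and the requirement says that $F(\{0\})=0$. We call $\sigma$ \textit{stochastic} if $c(0)>0$. Otherwise $\sigma\equiv1$ and $Y$ is Gaussian. The autocovariance and the scale factor of $Y$ are
$$\gamma(t)=\int g(x)g(x+t)\dd x,\qquad \tau(\delta)=\sqrt{2\gamma(0)-2\gamma(\delta)}=\|g(\cdot+\delta)-g\|_{L^2(\R)}.$$

\subsection{Kernel functions}
Some restriction on $g$ is unavoidable. Multiplying $g$ by a $\Delta$-periodic function with values $\pm1$ changes $\tau$ in general, but never changes the law of $(Y_{k\Delta})_{k\in\Z}$. We exclude such oscillations in the tail only, and say that $g$ has a \textit{gamma tail} if the following holds.

\medskip\noindent\textbf{(K)} There are $\lambda,\varepsilon,\eta>0$, a non-integer $\beta<1$, and a real function $q$, analytic near $[0,\varepsilon]$ with $q(0)\ne0$, such that
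\begin{equation}\label{K}
e^{\lambda x}g(x)=x\int_0^\varepsilon e^{-ux}u^{-\beta}q(u)\dd u+r(x)\quad(x>0),\qquad e^{\eta x}r\in L^2(0,\infty).
\end{equation}

The first term has an asymptotic expansion in the powers $x^\beta,x^{\beta-1},\dots$. Condition (K) holds for every square integrable kernel which, for large $x$, equals
$$x^\beta e^{-\lambda x}\sum_{j\ge0}\ell_jx^{-j},\qquad \ell_0\ne0,$$
with a convergent series; take $q(u)=\sum_j\ell_ju^j/\Gamma(j+1-\beta)$. Examples are the gamma kernel $x^\alpha e^{-\lambda x}$ with $\alpha\in(-\frac12,0)\cup(0,\frac12)$, and $x^\alpha(1+x)^{\beta-\alpha}e^{-\lambda x}$ with any $\alpha>-\frac12$. The condition survives every square integrable change of $g$ on a bounded interval. It thus leaves the smoothness of $Y$ free, and it requires neither positivity nor invertibility of the kernel.

\subsection{Identification from a single grid}
Let $Y$ and $\tilde Y$ be $\mathcal{BSS}$ processes built from $(g,\sigma)$ and $(\tilde g,\tilde\sigma)$. The constants in (K) may differ between the two. Our main result is the following.

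\begin{theorem}\label{thm:scale}
Suppose that both models satisfy (K) and (V), and that $\sigma$ is stochastic. If, for one $\Delta>0$, the sequences $(Y_{k\Delta})_{k\in\Z}$ and $(\tilde Y_{k\Delta})_{k\in\Z}$ have the same joint moments of orders two and four, then
$$\tau(\delta)=\tilde\tau(\delta)\qquad\text{for all }\delta>0.$$
\end{theorem}

In particular the smoothness parameter is identified whenever it exists. The mechanism is as follows. The Laplace transform $G$ of $g$ has a branch point at $-\lambda$, and the expansions of covariances at large lags that it produces can be read off along any grid. Applied to fourth cumulants, these expansions show that $\tilde G/G$ has no branch point there. Applied to the autocovariance, they then force $\tilde G(z)\tilde G(-z)=G(z)G(-z)$, so the spectral densities agree. Most of the work goes into doing this without a rate of decay for $c$.

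The full law on the grid leaves no aliasing at all. No further moments are needed for this, and no moment determinacy, so log-normal volatility is covered.

\begin{theorem}\label{thm:law}
In the setting of Theorem \ref{thm:scale}, suppose that $(Y_{k\Delta})_{k\in\Z}$ and $(\tilde Y_{k\Delta})_{k\in\Z}$ have the same law. Then $(Y_t)_{t\in\R}$ and $(\tilde Y_t)_{t\in\R}$ have the same finite-dimensional distributions, and so do $\sigma$ and $\tilde\sigma$. If $c(t)<c(0)$ for all $t\ne0$, then also $\tilde g=\pm g(\cdot-t_0)$ a.e.\ for some $t_0\in\R$.
\end{theorem}

\subsection{Estimation of the scale factor}
We observe $Y_\Delta,\dots,Y_{N\Delta}$ and match moments over an increasing family of compact sets. For $\mathbf k\in\mathbb N_0^2\cup\mathbb N_0^4$ let $|\mathbf k|=\max_jk_j$ and $M_{\mathbf k}=\E[\prod_jY_{k_j\Delta}]$. The array $M=M(g,F)$ depends only on $g$ and $F$; see \eqref{cum}. Its empirical version is
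$$M^N_{\mathbf k}=\frac1{N-|\mathbf k|}\sum_{i=1}^{N-|\mathbf k|}\prod_jY_{(i+k_j)\Delta}\quad\text{if }|\mathbf k|\le\sqrt N,$$
and $M^N_{\mathbf k}=0$ otherwise. Put $\|M\|=\sum_{\mathbf k}2^{-|\mathbf k|}|M_{\mathbf k}|$.

For $K\in\mathbb N$, let $\mathcal G_K$ consist of the kernels with the following properties.
\begin{enumerate}
\item[(i)] Condition (K) holds with $\varepsilon=1/L$ and $\eta=1/(2L)$ for an integer $L\le K$, and $q$ is holomorphic on $\{|u|<2\varepsilon\}$.
\item[(ii)] Each of $\lambda$, $1/\lambda$, $|\beta|$, $1/\mathrm{dist}(\beta,\Z)$, $\sup|q|$, $1/|q(0)|$ and $\|e^{\eta x}r\|_2$ is at most $K$.
\item[(iii)] $\|g(\cdot+\delta)-g\|_2\le K\delta^{1/K}$ for $0<\delta\le1$.
\end{enumerate}
Let $\mathcal F_K$ consist of the symmetric measures with $F(\R)\le K$ and $F((-\xi,\xi))\le K\xi^{1/K}$ for $0<\xi\le1$. Set $\Theta_K=\mathcal G_K\times\mathcal F_K$.

Take the smallest $K\le N$ for which $\min_{\Theta_K}\|M(\cdot)-M^N\|\le1/\log N$, and let $(g^N,F^N)$ be a measurable minimiser over this $\Theta_K$. If there is no such $K$, let $g^N$ be any fixed non-zero kernel. The estimator is
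$$\tau^N(\delta)=\|g^N(\cdot+\delta)-g^N\|_2 .$$
It involves no unknown constants.

\begin{theorem}\label{thm:est}
Assume (K) and (V), and that $\sigma$ is stochastic with $\E[\sigma_0^{16}]<\infty$. Suppose that, for some $\zeta>0$, the strong mixing coefficients of $\sigma$ are $O(t^{-\zeta})$ as $t\to\infty$ and $\tau(\delta)=O(\delta^\zeta)$ as $\delta\to0$. Then, for fixed $\Delta$ and $N\to\infty$,
$$\sup_{\delta>0}|\tau^N(\delta)-\tau(\delta)|\xrightarrow{\mathbb P}0.$$
\end{theorem}

\subsection{Feasible limit theorems}
We can now combine fine observations on $[0,t]$ with a long coarse record.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{thm:est}, let $\Delta_n\to0$. There is a sequence $(N_n^*)$, depending on the model, with the following property. If \eqref{lln} or \eqref{clt} holds, then it also holds with $\tau^{N_n}(\Delta_n)$ in place of $\tau(\Delta_n)$, for any $N_n\ge N_n^*$.
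\end{corollary}

\begin{proof}
Since $\tau(\Delta_n)>0$, we may choose $N_n^*$ so that
$$\mathbb P\big(|\tau^N(\Delta_n)/\tau(\Delta_n)-1|>\Delta_n\big)\le1/n\qquad\text{for all }N\ge N_n^*.$$
The replacement then multiplies the normalised power variation, which is tight, by $1+O_{\mathbb P}(\Delta_n)$. This affects neither limit.
\end{proof}

\section{Application to the gamma kernel}
Let $g(x)=x^\alpha e^{-\lambda x}$ with $\alpha\in(-\frac12,0)\cup(0,\frac12)$, and fix $\Delta>0$. With exponential Ornstein--Uhlenbeck volatility this is the simulation model of \cite{MPVP}, and Theorems \ref{thm:scale}--\ref{thm:est} all apply to it.

One might suspect that (K) is so rigid that it removes aliasing by itself. It does not.

\begin{proposition}\label{prop:gauss}
For every $\tilde\alpha\in(-\frac12,\frac12)$ there is a kernel $\tilde g$ satisfying (K) such that $\tilde\gamma(k\Delta)=\gamma(k\Delta)$ for all $k\in\Z$, and $\tilde\tau(\delta)\asymp\delta^{\tilde\alpha+1/2}$ as $\delta\to0$.
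\end{proposition}

With constant volatility the two sampled sequences are Gaussian and have the same law. Hence, among models satisfying (K) and (V), \textit{the scale factor of a gamma kernel process is identified from a grid if and only if its volatility is stochastic}.

The exclusion of integer $\beta$ cannot be dropped either. In the semi-martingale case $\alpha=0$, aliasing may survive stochastic volatility.

\begin{proposition}\label{prop:ou}
There are a constant $C>1$ and stochastic volatilities $\sigma,\tilde\sigma$ satisfying (V) for which the kernels $e^{-\lambda x}$ and $Ce^{-\lambda x}\mathbf 1\{x\notin[\Delta/2,\Delta]\}$ give the same law on $\Delta\Z$, although $\lim_{\delta\to0}\tilde\tau(\delta)/\tau(\delta)>1$.
\end{proposition}

Finally, small perturbations of the gamma kernel show that the coarse grid is costly, even if the law of $\sigma$ is known.

\begin{proposition}\label{prop:lower}
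Let $0<\delta<\Delta$. There are $K\in\mathbb N$ and a volatility as in Theorem \ref{thm:est} such that, for every $\zeta>0$,
$$\liminf_{N\to\infty}\ \inf_{T_N}\ \sup_{g\in\mathcal G_K}\mathbb P_g\big(|T_N-\tau(\delta)|>N^{-\zeta}\big)\ge\tfrac12 .$$
The infimum is over all estimators based on $Y_\Delta,\dots,Y_{N\Delta}$.
\end{proposition}

\section{Conclusion}
For kernels with a gamma tail, stochastic volatility makes a $\mathcal{BSS}$ process identifiable from any one equidistant grid. The long record used for feasible inference therefore need not be a high frequency record. By Proposition \ref{prop:lower}, however, the estimator of \cite{MPVP} remains the natural choice when a long fine record exists. We have not determined the optimal sub-polynomial rate, and the sequence in Corollary \ref{cor} is not explicit. The proofs also do not cover volatility that depends on $W$, or kernels with polynomial tails.

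\section{Proofs}
\subsection{Preliminaries}
Rescaling time preserves (K) and (V), so we take $\Delta=1$. Write
$$g_t=g(\cdot+t),\qquad \hat f(z)=\int_\R e^{-zx}f(x)\dd x,\qquad \Lap f(z)=\int_0^\infty e^{-zx}f(x)\dd x .$$
Let $G=\hat g$, and let $a=e^{\lambda x}g=a_0+r$ be the decomposition \eqref{K}. Then $A(z):=\hat a(z)=G(z-\lambda)$ is holomorphic for $\Re z>0$. A tilde marks the corresponding objects of the second model. Powers are principal branches. A function on $\{\Re z>0\}$ is called \textit{regular at $0$} if it extends holomorphically to a neighbourhood of $0$.

Given $\sigma$, the variable $\sum_ju_jY_{t_j}$ is centred normal with variance $Q(\sum_ju_jg_{t_j})$, where
$$Q(\phi)=\int\phi(x)^2\sigma_{-x}^2\dd x .$$
By Isserlis' formula, the joint cumulant of $Y_{t_1},\dots,Y_{t_4}$ is $\kappa(g_{t_1},\dots,g_{t_4})$, where
\begin{equation}\label{cum}
\begin{split}
\kappa(\phi_1,\dots,\phi_4)&=\int H(\phi_1,\phi_2,\phi_3)\,\phi_4\dd x
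=\sum_{\{jk\}\{lm\}}\int\widehat{\phi_j\phi_k}(i\xi)\,\widehat{\phi_l\phi_m}(-i\xi)\,F(\mathrm d\xi),\\
H(\phi_1,\phi_2,\phi_3)&=\phi_1\cdot c*(\phi_2\phi_3)+\phi_2\cdot c*(\phi_1\phi_3)+\phi_3\cdot c*(\phi_1\phi_2).
\end{split}
\end{equation}
The sum is over the three pairings of $\{1,2,3,4\}$. Note that $|\kappa|\le3c(0)\prod_j\|\phi_j\|_2$.

Writing $q(u)=\sum_jq_ju^j$ near $0$, define the convergent series
\begin{equation}\label{P}
P(z)=\sum_{j\ge0}P_jz^j,\qquad P_j=\frac{\pi(-1)^j(\beta-j)}{\sin\pi\beta}\,q_j .
\end{equation}
Then $P(0)\ne0$. Put $e_s(x)=x^s/\Gamma(s+1)$, so that $e_s'=e_{s-1}$. As $\beta\notin\Z$, none of the functions $e_{\beta-j}$ vanishes. The coefficients of an asymptotic expansion in these functions are therefore determined by its values at large integers.

\begin{lemma}\label{lem:exp}
(a) The function $A(z)-z^{-\beta-1}P(z)$ is regular at $0$.

(b) Let $n\ge1$, $J\ge n+|\beta|+2$ and $(1+|t|)^J\nu\in L^2(\R)$. Then
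$$(\nu*a)(x)=\sum_{j<n}y_je_{\beta-j}(x)+O(x^{\beta-n})\qquad(x\to\infty),$$
where $y_j$ is the coefficient of $z^j$ in $P(z)\sum_{l<n}\frac{(-z)^l}{l!}\int t^l\nu(t)\dd t$.
\end{lemma}

\begin{proof}
(a) The function $\hat r$ is regular at $0$, and $\hat a_0=-I'$ with $I(z)=\int_0^\varepsilon u^{-\beta}q(u)(z+u)^{-1}\dd u$. Write $u^{-\beta}q(u)=u^{-\beta_0}q^\circ(u)$ with $\beta_0\in(0,1)$ and $q^\circ$ analytic. Replacing $q^\circ(u)$ by $q^\circ(-z)$ changes $I$ by a function regular at $0$. So does extending the resulting integral to $(0,\infty)$. Up to such functions, $I(z)$ thus equals
$$\frac{\pi}{\sin\pi\beta_0}z^{-\beta_0}q^\circ(-z)=\frac{\pi}{\sin\pi\beta}z^{-\beta}q(-z).$$
Differentiation gives the claim.

(b) Watson's lemma and the reflection formula give
$$a_0(x)\sim\sum_j\Gamma(j+1-\beta)q_jx^{\beta-j}=\sum_jP_je_{\beta-j}(x).$$
By Taylor's formula, uniformly for $|t|\le x/2$,
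$$a_0(x-t)=\sum_{j+l<n}P_j\frac{(-t)^l}{l!}e_{\beta-j-l}(x)+O\big((1+|t|)^nx^{\beta-n}\big).$$
Integrate this against $\nu$ over $|t|\le x/2$. Extending the moment integrals to $\R$ costs $O(x^{\beta+1-J})$. The contribution of $r(x-t)$ on this range is exponentially small by the Cauchy--Schwarz inequality. Since $|a_0(y)|\le C|y|$ and $r\in L^2$, the range $|t|>x/2$ contributes $O(x^{2-J})$.
\end{proof}

The next lemma turns identities at integer lags into identities on the whole line. Relation \eqref{cross} has the form of the cross relation used in multichannel blind identification \cite{Xu}.

\begin{lemma}\label{lem:cross}
Let $h,\tilde h\in L^2(\R;\mathbb C)$ vanish on a left half-line.

(a) If $\int hg_k=0$ for all large integers $k$, then $h=0$.

(b) Suppose that $\gamma=\tilde\gamma$ on $\Z$. Then $\lambda=\tilde\lambda$, the number $d=\beta-\tilde\beta$ is an integer, and near $0$
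\begin{equation}\label{second}
P(z)G(\lambda-z)=z^d\tilde P(z)\tilde G(\lambda-z).
\end{equation}
If moreover $\int hg_k=\int\tilde h\tilde g_k$ for all large integers $k$, then
\begin{equation}\label{cross}
h*\tilde g=\tilde h*g\quad\text{on }\R .
\end{equation}
\end{lemma}

\begin{proof}
We have $e^{\lambda k}\int hg_k=(\nu*a)(k)$ with $\nu(t)=e^{\lambda t}h(-t)$ and $\hat\nu(z)=\hat h(\lambda-z)$. By Lemma \ref{lem:exp}(b), this sequence has a complete expansion whose coefficients are those of $P(z)\hat h(\lambda-z)$. If they all vanish, then $\hat h=0$ on $\{\Re z>0\}$. This proves (a).

Taking $h=g$ shows that $\gamma(k)\sim Ck^{\beta-j}e^{-\lambda k}$ for some $C\ne0$ and $j\in\mathbb N_0$. The same holds for $\tilde\gamma$, so $\lambda=\tilde\lambda$ and $d\in\Z$. Comparing all coefficients gives \eqref{second}. In the same way,
$$P(z)\hat h(\lambda-z)=z^d\tilde P(z)\hat{\tilde h}(\lambda-z).$$
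Hence $\hat h\tilde G=\hat{\tilde h}G$ near $\lambda$, and so on $\{\Re z>0\}$. This is \eqref{cross}, both sides of which are continuous.
\end{proof}

For $\rho\in L^1(0,\infty)$ and bounded $f$, put
$$T_\rho f(s)=\int_0^\infty\rho(x)f(s+x)\dd x,\qquad s\ge0.$$
These operators commute, because $T_\rho T_{\rho'}=T_{\rho*\rho'}$. The following is a semigroup version of Carleman's continuation argument for convolution equations \cite{Ca}.

\begin{lemma}\label{lem:res}
Let $(1+x)\rho\in L^1(0,\infty)$. Suppose that $|\hat\rho(z)|\ge|z|^n$ for some $n\ge1$ and all small $z$ with $\Re z\ge0$. If $c$ is as in (V) and $T_\rho c=0$, then $\Lap c$ is regular at $0$.
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the null space of $T_\rho$ in the Banach space of bounded uniformly continuous complex functions on $[0,\infty)$. The shifts $S_xf=f(\cdot+x)$ form a strongly continuous contraction semigroup on $\mathcal E$. Let $D$ be its generator and $R(z)=(z-D)^{-1}$. For $\Re z>0$ we have $\|R(z)\|\le1/\Re z$ and $(R(z)c)(0)=\Lap c(z)$.

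For $\Re z\le0$ define
$$L_z=\int_0^\infty\rho(x)\int_0^xe^{z(x-y)}S_y\dd y\dd x,\qquad \|L_z\|\le\int_0^\infty x|\rho(x)|\dd x.$$
Applying $z-D$ to the inner integral gives $e^{zx}-S_x$. As $D$ is closed,
$$(z-D)L_z=\hat\rho(-z)-T_\rho=\hat\rho(-z)\quad\text{on }\mathcal E,$$
and $L_z$ commutes with $D$. So $R(z)$ exists for small $z\ne0$ with $\Re z\le0$, and $\|R(z)\|\le C|z|^{-n}$ there, with $C\ge1$.

Now let $z=x+iy$ be small, with $x>0$. If $x\le|y|^n/(2C)$, the Neumann series around $iy$ gives $\|R(z)\|\le2C|y|^{-n}$, and $|z|\le2|y|$. Otherwise $|z|^n\le2^{n+1}Cx$, and we use $\|R(z)\|\le1/x$. Thus $R$ is holomorphic and $O(|z|^{-n})$ on a punctured disc, and $\Lap c$ has at most a pole at $0$. By (V), $z\Lap c(z)\to0$ as $z\downarrow0$, which excludes a pole.
\end{proof}

\begin{lemma}\label{lem:reg}
Suppose that $\Lap c$ is regular at $0$. Let $w=c*\varphi$, where $e^{\zeta|y|}\varphi\in L^1(\R)$ for some $\zeta>0$. Then $\Lap(aw)$ is regular at $0$.
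\end{lemma}

\begin{proof}
The formula
$$\Lap w(z)=\int\varphi(y)e^{-zy}\Big(\Lap c(z)+\int_{-y}^0e^{-zt}c(t)\dd t\Big)\dd y,$$
valid for small $z$ with $\Re z>0$, shows that $\Lap w$ is regular at $0$. Since $w$ is bounded, $\Lap w$ is then holomorphic near $[0,\varepsilon]$. By \eqref{K},
$$\Lap(aw)(z)=-\int_0^\varepsilon(\Lap w)'(z+u)\,u^{-\beta}q(u)\dd u+\Lap(rw)(z),$$
and both terms are regular at $0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:scale}}
The volatilities enter only through \eqref{cum}. The proof therefore applies to any finite symmetric measures $F\ne0$ and $\tilde F$ without an atom at $0$.

\medskip\noindent\textit{Step 1: an exact identity.} For integers $k\ge0$ let
$$h_k=H(g,g_{-k},g_{-k})=g\cdot c*g_{-k}^2+2g_{-k}\cdot c*(gg_{-k}).$$
The fourth cumulants agree on the grid, so $\int h_kg_j=\int\tilde h_k\tilde g_j$ for all $j\in\Z$. Lemma \ref{lem:cross} gives $\lambda=\tilde\lambda$ and
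\begin{equation}\label{hk}
h_k*\tilde g=\tilde h_k*g .
\end{equation}
Put $v=T_{g^2}c$ and $\tilde v=T_{\tilde g^2}\tilde c$, which are bounded. For $x<k$ the second term of $h_k$ vanishes, and $h_k(x)=g(x)v(k-x)$. Evaluate \eqref{hk} at $k-s$, multiply by $e^{\lambda(k-s)}$ and substitute $y=k-x$. For all real $s\ge0$ and integers $k\ge0$ we obtain
\begin{equation}\label{star}
\int a(k-y)\,\tilde a(y-s)\,v(y)\dd y=\int\tilde a(k-y)\,a(y-s)\,\tilde v(y)\dd y .
\end{equation}

\noindent\textit{Step 2: either $\gamma=\tilde\gamma$, or both $\Lap c$ and $\Lap\tilde c$ are regular at $0$.} This claim is symmetric in the two models, and its proof does not use $F\neq0$. We may therefore assume $d\ge0$. Write
$$z^d\tilde P(z)/P(z)=\mu z^d(1+\theta z+\cdots),\qquad\mu\ne0,\quad\theta\in\R .$$
Take a real non-zero $\chi\in C_c^\infty(0,1)$ and set $b=\chi*a$ and $\tilde b=\chi*\tilde a$. By Lemma \ref{lem:exp}(b), these continuous functions decay faster than any prescribed power of $x$ if enough moments of $\chi$ vanish. We choose $\chi$ so that they satisfy the weighted $L^2$ condition of that lemma, for both kernels, with $n=d+2$.

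Replace $s$ by $s+u$ in \eqref{star} and integrate against $\chi(u)\dd u$. This gives
$$\big(a*[\tilde b(\cdot-s)v]\big)(k)=\big(\tilde a*[b(\cdot-s)\tilde v]\big)(k).$$
Fix $s$, let $k\to\infty$ and compare the expansions from Lemma \ref{lem:exp}(b). After multiplication by $e^{sz}/P(z)$, the result is the following identity of power series modulo $z^{d+2}$:
\begin{equation}\label{jets}
\sum_{l\le d+1}\frac{(-z)^l}{l!}T_{x^l\tilde b}\,v(s)\equiv\mu z^d(1+\theta z)\big(T_b\tilde v(s)-zT_{xb}\tilde v(s)\big).
\end{equation}

We use it to find a single $\rho$ with $T_\rho v=T_\rho\tilde v=0$. If $d\ge1$, the coefficients of $z^0$ and $z^d$ give
$$T_{\tilde b}v=0,\qquad \mu T_b\tilde v=\frac{(-1)^d}{d!}T_{x^d\tilde b}v .$$
So $\rho=b*\tilde b$ will do, and $\hat\rho=\hat\chi^2A\tilde A\not\equiv0$. If $d=0$, then \eqref{jets} reads
$$T_{\tilde b}v=\mu T_b\tilde v,\qquad T_{x\tilde b}v=\mu T_{(x-\theta)b}\tilde v .$$
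Since the operators commute, we can eliminate either $v$ or $\tilde v$. Both are annihilated by $T_\rho$, where
$$\rho=b*(x\tilde b)-\tilde b*((x-\theta)b),\qquad\hat\rho=\hat\chi^2\,(\tilde AA'-A\tilde A'+\theta A\tilde A).$$
If this $\rho$ is zero, then $\tilde A(z)=Ce^{\theta z}A(z)$. In that case $|\tilde G(i\omega)|$ is a constant multiple of $|G(i\omega)|$. The constant is $1$ because $\gamma(0)=\tilde\gamma(0)$, and so $\gamma=\tilde\gamma$.

In all other cases $\hat\rho\not\equiv0$. By Lemma \ref{lem:exp}(a), near $0$ we have
$$\hat\rho(z)=f_0(z)+z^{-\beta}f_1(z)+z^{-2\beta}f_2(z)$$
with $f_0,f_1,f_2$ meromorphic at $0$. This is a convergent series in real powers of $z$ whose exponents are discrete and bounded below. After collecting equal powers it has a non-zero leading term. Hence $|\hat\rho(z)|\ge|z|^n$ for some $n$ and all small $z$ with $\Re z\ge0$. Finally, $T_{\rho*g^2}c=T_\rho v=0$ and $\widehat{g^2}(0)>0$, so Lemma \ref{lem:res} applies to $\rho*g^2$ and $c$. It applies to $\rho*\tilde g^2$ and $\tilde c$ in the same way.

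\medskip\noindent\textit{Step 3: some $h_k$ is non-zero.} Suppose not. Then
$$0=\int h_0g=3\int|\widehat{g^2}(i\xi)|^2F(\mathrm d\xi),$$
so $c*g^2=0$. It follows that, for all $k\ge0$,
$$0=\int h_kg=2\int|\widehat{gg_{-k}}(i\xi)|^2F(\mathrm d\xi).$$
As $F\ne0$, we may pick $\xi\in\supp F$. By continuity, $\int e^{-i\xi x}g(x)g_k(x)\dd x=0$ for all $k\ge0$. Lemma \ref{lem:cross}(a) gives $g=0$, a contradiction.

\medskip\noindent\textit{Step 4: comparison at the branch point.} By Step 2 we may assume that $\Lap c$ and $\Lap\tilde c$ are regular at $0$. Fix $k$ with $h_k\ne0$ and put
$$B(z)=\hat h_k(z-\lambda),\qquad\tilde B(z)=\hat{\tilde h}_k(z-\lambda),\qquad\Re z>0.$$
Apply Lemma \ref{lem:reg} to each of the two terms of $h_k$, translating the second by $k$, and do the same for $\tilde h_k$. This shows that $B$ and $\tilde B$ are regular at $0$.

By \eqref{hk}, $B\tilde A=\tilde BA$. Lemma \ref{lem:exp}(a) now shows that $z^{-\beta-1}(Bz^d\tilde P-\tilde BP)$ is regular at $0$. Since $\beta\notin\Z$, the bracket vanishes identically. Together with \eqref{second} this gives, for small $z>0$,
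$$\frac{\tilde G(z-\lambda)}{G(z-\lambda)}=\frac{\tilde B(z)}{B(z)}=\frac{z^d\tilde P(z)}{P(z)}=\frac{G(\lambda-z)}{\tilde G(\lambda-z)} .$$
By analytic continuation, $\tilde G(z)\tilde G(-z)=G(z)G(-z)$ on $\{|\Re z|<\lambda\}$. On the imaginary axis this says $|\tilde G|^2=|G|^2$. Hence $\gamma=\tilde\gamma$ and $\tau=\tilde\tau$. \qed

\subsection{Proof of Theorem \ref{thm:law}}
By Theorem \ref{thm:scale}, $m(\omega)=\tilde G(i\omega)/G(i\omega)$ has modulus one. Being meromorphic, it extends continuously to $\R$, and $m(-\omega)=1/m(\omega)$. Changing the sign of $\tilde g$ if necessary, we assume $m(0)=1$. The Fourier multiplier $m$ defines a real unitary operator $U$ on $L^2(\R)$ with $Ug_t=\tilde g_t$.

\medskip\noindent\textit{Step 1: fourth cumulants at real times.} Suppose that $t_1,t_2,t_3\in\R$ are such that
$$\kappa(g_{t_1},g_{t_2},g_{t_3},g_t)=\tilde\kappa(\tilde g_{t_1},\tilde g_{t_2},\tilde g_{t_3},\tilde g_t)$$
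for all $t\in\Z$. Relation \eqref{cross} for $h=H(g_{t_1},g_{t_2},g_{t_3})$ says that $\tilde h=Uh$. As $U$ is unitary, the equality holds for all $t\in\R$. Applying this to each argument in turn, we obtain it for all real times. The translates of $g$ span a dense subspace of $L^2(\R)$, because $G(i\omega)\ne0$ a.e. Hence
$$\kappa(\phi_1,\dots,\phi_4)=\tilde\kappa(U\phi_1,\dots,U\phi_4)\qquad\text{for all }\phi_j\in L^2(\R;\mathbb C).$$

\noindent\textit{Step 2: the kernel.} We recover the phase from the fourth order spectrum, following the idea of \cite{LR}. Let the Fourier transforms of the $\phi_j$ be continuous with compact support. By \eqref{cum},
$$\kappa(\phi_1,\dots,\phi_4)=\int\prod_j\hat\phi_j(i\omega_j)\dd\Pi$$
for a positive Radon measure $\Pi$ on $\R^4$. It is a sum of three terms, one of which is the image of $(2\pi)^{-2}\mathrm d\omega\dd\omega'F(\mathrm d\xi)$ under $(\omega,\xi-\omega,\omega',-\xi-\omega')$. Step 1 gives $\Pi=\prod_jm(\omega_j)\,\tilde\Pi$. Both measures are positive and $|m|=1$, so $\prod_jm(\omega_j)=1$ on $\supp\Pi$.

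For $\xi\in\supp F$, the product $m(\omega)m(\xi-\omega)$ is therefore constant in $\omega$. Equivalently,
$$m(\omega+\xi)=m(\omega)m(\xi)\qquad\text{for all }\omega\in\R.$$
The numbers $\xi$ with this property form a closed subgroup $\Xi\ne\{0\}$ of $\R$. On it $m$ is a continuous character, say $m(\xi)=e^{-it_0\xi}$. Thus $U$ is translation by $t_0$ composed with a unitary $U_0$ whose multiplier is $\Xi$-periodic.

If $\Xi=\R$, then $U_0$ is the identity and $\tilde g=g(\cdot-t_0)$. Otherwise $\Xi=(2\pi/t_1)\Z$ for some $t_1>0$. Then $c(t_1)=c(0)$, so $\sigma$ is almost surely $t_1$-periodic and bounded. By Fej\'er's theorem, $U_0$ is a limit of linear combinations of translations by multiples of $t_1$. It therefore commutes with multiplication by $\sigma_{-x}$, and $Q(U_0\phi)=Q(\phi)$.

In both cases, stationarity shows that $Q(U\phi)$ and $Q(\phi)$ have the same law. So $(g,\sigma)$ and $(\tilde g,\sigma)$ define processes with the same finite-dimensional distributions. It remains to prove that $\sigma$ and $\tilde\sigma$ have the same law when $g=\tilde g$.

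\medskip\noindent\textit{Step 3: the volatility.} For almost every $x$ we have $\sum_{k\ge0}e^{2\eta k}r(x+k)^2<\infty$. By Egorov's theorem, each bounded interval thus has subsets $I$ of nearly full measure on which, for each large $k$, $|g_k|$ is bounded above and away from zero. Fix such an $I$ and a bounded $f\ge0$ vanishing off $I$. Let $Z=\int f(x)\sigma_{-x}^2\dd x$. Let $\mathcal O$ be the non-empty set of finite real combinations $\phi$ of the $g_k$, $k\in\Z$, with $\inf_I|\phi|>0$. For $\phi\in\mathcal O$ we have $Z\le C_\phi Q(\phi)$.

We claim that for all $j\ge0$,
\begin{equation}\label{ind}
\E\big[Z^je^{-Q(\phi)/2}\big]=\E\big[\tilde Z^je^{-\tilde Q(\phi)/2}\big]\qquad\text{for all }\phi\in\mathcal O .
\end{equation}
For $j=0$ this is the equality of characteristic functions on the grid. Assume it for some $j$, and let $k$ be large. For small $|t|$, the function $\phi+tg_k$ lies in $\mathcal O$, and $Z^je^{-Q(\phi+tg_k)/2}$ is bounded by a constant. We may thus differentiate \eqref{ind} at $t=0$ to obtain
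$$\int g_k\,\phi\,(\psi-\tilde\psi)\dd x=0,\qquad\psi(x)=\E\big[\sigma_{-x}^2Z^je^{-Q(\phi)/2}\big].$$
The functions $\psi$ and $\tilde\psi$ are bounded, so Lemma \ref{lem:cross}(a) gives $\psi=\tilde\psi$ a.e.\ on $I$. Integration against $f$ yields \eqref{ind} for $j+1$.

The function $t\mapsto\E[e^{-tZ-Q(\phi)/2}]$ is holomorphic for $\Re t>-1/(2C_\phi)$. By \eqref{ind} it has the same Taylor series at $0$ as its counterpart for $\tilde\sigma$, so the two agree for $t\ge0$. Replacing $\phi$ by $u\phi$ and letting $u\downarrow0$ shows that $Z$ and $\tilde Z$ have the same law. By approximation in $L^1$, this holds for every bounded $f\ge0$ with compact support. The random measures $\sigma_t^2\dd t$ and $\tilde\sigma_t^2\dd t$ thus have the same Laplace functional. Right continuity and non-negativity complete the proof. \qed

\subsection{Proof of Theorem \ref{thm:est}}
\textit{Compactness.} Kernels in $\mathcal G_K$ satisfy $|g(x)|\le e^{-x/K}(C_Kx+|r(x)|)$. Together with (iii), the Kolmogorov--Riesz theorem shows that $\mathcal G_K$ is relatively compact in $L^2$. It is also closed. Indeed, along a subsequence $L$ is constant, $\lambda$ and $\beta$ converge, $q$ converges locally uniformly and $e^{\eta x}r$ converges weakly, and the limits satisfy (i)--(iii). The set $\mathcal F_K$ is vaguely compact, and its elements have no atom at $0$.

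The $F$-integrands in \eqref{cum} vanish at infinity and depend continuously on $g\in L^2$ in the uniform norm. So $M$ is continuous on the compact metrisable space $\Theta_K$. In particular, measurable minimisers exist.

The sets $\Theta_K$ increase, and the true pair $(g,F)$ belongs to some $\Theta_{K_0}$. For $g$, take $L$ large and absorb the part $u>1/L$ of \eqref{K} into $r$. For $F$, use Davydov's inequality \cite{Da}: if $X$ and $X'$ generate $\sigma$-fields with strong mixing coefficient $\mathfrak a$, then $|\Cov(X,X')|\le C\mathfrak a^{1/2}\|X\|_4\|X'\|_4$. It gives $c(t)=O(t^{-\zeta/2})$, and integrating the Fej\'er kernel against $F$ gives
$$F((-\xi,\xi))\le C\xi\int_0^{1/\xi}|c(t)|\dd t .$$

\noindent\textit{Empirical moments.} Let $\ell=\lceil\sqrt N\rceil$, and replace $Y_t$ by $\int_{t-\ell}^tg(t-s)\sigma_s\dd W_s$. By conditional normality and Minkowski's inequality, the truncated variables are bounded in $L^{16}$ and the error is $O(e^{-\lambda\ell/2})$ in $L^{16}$.

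Consider two truncated products in $M^N_{\mathbf k}$ whose indices $i$ differ by more than $3\ell$. They are independent given $\sigma$, and their conditional means depend on $\sigma$ over intervals at distance at least $\ell$. By Davydov's inequality their covariance is $O(\ell^{-\zeta/2})$. The truncated average therefore has variance $O(\ell/N+\ell^{-\zeta/2})$, uniformly in $|\mathbf k|\le\sqrt N$. Hence $\E\|M^N-M(g,F)\|$ decays like a power of $N$.

\medskip\noindent\textit{Consistency.} With probability tending to one, $\|M^N-M(g,F)\|\le1/\log N$. On this event, for $N\ge K_0$,
$$(g^N,F^N)\in\Theta_{K_0},\qquad\|M(g^N,F^N)-M(g,F)\|\le2/\log N .$$
Take any sequence in $\Theta_{K_0}$ whose moment arrays tend to $M(g,F)$. By continuity and Theorem \ref{thm:scale}, in the form noted at the start of its proof, every limit point has scale factor $\tau$. The scale factors of two kernels differ uniformly by at most twice their $L^2$ distance. The result now follows from compactness. \qed

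\subsection{Proof of Proposition \ref{prop:gauss}}
Let $\gamma_2$ be the autocovariance of the kernel $x^\alpha e^{-2\lambda x}$. Let $\gamma_\varphi$ be that of $\varphi(x)=Cx^{\tilde\alpha}(1-x)^2\mathbf 1_{(0,1)}(x)$, with $C$ chosen so that $\|\varphi\|_2=1$. Define
$$\tilde\gamma(t)=\gamma(t)-\gamma_2(t)+\sum_{k\in\Z}\gamma_2(k)\gamma_\varphi(t-k).$$
Since $\gamma_\varphi(k)=\mathbf 1\{k=0\}$, we have $\tilde\gamma=\gamma$ on $\Z$. The transform of $\tilde\gamma$ is
$$\Phi(z)=\Gamma(\alpha+1)^2\big[(\lambda^2-z^2)^{-\alpha-1}-(4\lambda^2-z^2)^{-\alpha-1}\big]+\hat\varphi(z)\hat\varphi(-z)\sum_k\gamma_2(k)e^{-kz}.$$
It continues to the strip $|\Re z|<2\lambda$, cut along the real points with $|z|\ge\lambda$.

As $|z|\to\infty$ in $|\Re z|\le3\lambda/2$, the square bracket is $O(|z|^{-2\alpha-4})$, while $|\hat\varphi(z)|\asymp|z|^{-\tilde\alpha-1}$. On the imaginary axis, the bracket and the periodic sum are strictly positive. As $2\alpha+4>2\tilde\alpha+2$, we get $\Phi(z)=O(|z|^{-2\tilde\alpha-2})$ and
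$$\Phi(i\omega)\asymp(1+|\omega|)^{-2\tilde\alpha-2}.$$
Let $\tilde G$ be the outer function on $\{\Re z>0\}$ with $|\tilde G(i\omega)|^2=\Phi(i\omega)$ and $\tilde G(1)>0$. The Poisson formula gives $|\tilde G(z)|\asymp|1+z|^{-\tilde\alpha-1}$. So $\tilde G$ is the transform of a real kernel $\tilde g$ with autocovariance $\tilde\gamma$, and
$$\tilde\tau(\delta)^2=\frac1\pi\int(1-\cos\delta\omega)\Phi(i\omega)\dd\omega\asymp\delta^{2\tilde\alpha+1}.$$

It remains to verify (K). The function $\Phi(z)/\tilde G(-z)$ is locally bounded near the imaginary axis, and its boundary values from the left equal those of $\tilde G$ from the right. By Morera's theorem it continues $\tilde G$ to the cut half-plane $\Re z>-3\lambda/2$, with $\tilde G(z)=O(|z|^{-\tilde\alpha-1})$ at infinity. Moreover $\tilde G(z-\lambda)-z^{-\alpha-1}\tilde P(z)$ is regular at $0$, where
$$\tilde P(z)=\Gamma(\alpha+1)^2(2\lambda-z)^{-\alpha-1}/\tilde G(\lambda-z),\qquad\tilde P(0)\ne0 .$$
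Define $q$ from $\tilde P$ by \eqref{P} with $\beta=\alpha$. Let $\tilde a_0$ be the corresponding first term of \eqref{K}, with $\varepsilon$ small. Its transform $\int_0^\varepsilon(z+u)^{-2}u^{-\alpha}q(u)\dd u$ is holomorphic off $[-\varepsilon,0]$ and is $O(|z|^{-2})$ at infinity.

By Lemma \ref{lem:exp}(a), $\tilde G(z-\lambda)-\hat{\tilde a}_0(z)$ is regular at $0$. For small $\eta>0$ it is therefore holomorphic and $O((1+|z|)^{-\tilde\alpha-1})$ on $\{\Re z>-\eta\}$. The Paley--Wiener theorem gives $e^{\eta x}(e^{\lambda x}\tilde g-\tilde a_0)\in L^2(0,\infty)$. \qed

\subsection{Proof of Proposition \ref{prop:ou}}
Call the two kernels $g$ and $\tilde g$, and put
$$\phi=g-e^{-\lambda}g_{-1}=e^{-\lambda x}\mathbf 1_{(0,1)},\qquad\tilde\phi=\tilde g-e^{-\lambda}\tilde g_{-1}=Ce^{-\lambda x}\mathbf 1_{(0,1/2)\cup(3/2,2)}\quad\text{a.e.}$$
Choose $C>1$ so that $\|\phi\|_2=\|\tilde\phi\|_2$. Let $X$ be a stationary symmetric continuous time Markov chain on $\{\frac12,\frac32\}$, independent of $W$. Set
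$$\sigma^2=\tilde\phi^2*X/\|\phi\|_2^2,\qquad\tilde\sigma^2=\phi^2*X/\|\phi\|_2^2 .$$
Both volatilities satisfy (V). They are stochastic because $X$ has a positive spectral density.

The integer translates of $\phi$ have disjoint supports up to null sets, as do those of $\tilde\phi$. Given $X$, the variables $Y_k-e^{-\lambda}Y_{k-1}$ are therefore independent and centred normal, with variances $(\phi^2*\tilde\phi^2*X)(k)/\|\phi\|_2^2$. The same is true for $\tilde Y$, so the sampled laws agree. On the other hand, summing the squared jumps of each kernel gives
$$\tau(\delta)^2\sim\delta,\qquad\tilde\tau(\delta)^2\sim C^2(1+e^{-\lambda}+e^{-2\lambda})\,\delta\qquad(\delta\to0).$$
\qed

\subsection{Proof of Proposition \ref{prop:lower}}
Let $\sigma^2$ be the convolution of the chain $X$ above with a probability density in $C_c^\infty(0,1)$. Then $\sigma$ is stochastic and exponentially mixing, $\frac12\le\sigma^2\le\frac32$, and each derivative of $\sigma^2$ has a deterministic bound.

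Let $g$ be the gamma kernel, and fix an integer $J>3/\zeta$. Since $y^\alpha$ is not a polynomial, there is $\chi\in C_c^\infty(0,1)$, orthogonal to all polynomials of degree less than $J$, with $\int\chi(y)y^\alpha\dd y=1$. Put
$$\ell=N^{-1/J},\qquad\psi(x)=\ell\,\chi((x-\delta)/\ell),\qquad g^\pm=g\pm\psi .$$
As $\|\psi\|_2+\|\psi'\|_2\to0$, both kernels lie in $\mathcal G_K$ for large $N$, with $K$ independent of $\zeta$. Taylor's formula gives $|\int\psi f|\le C\ell^{J+2}\sup_{[\delta,\delta+\ell]}|f^{(J)}|$ for smooth $f$.

We have
$$\gamma^+(t)-\gamma^-(t)=2\int\psi(x)\,[g(x+t)+g(x-t)]\dd x .$$
This is $O(\ell^{J+2})$ at $t=0$, and it is asymptotic to $2\ell^{2+\alpha}$ at $t=\delta$. Hence, for large $N$,
$$|\tau^+(\delta)-\tau^-(\delta)|\ge\ell^3>2N^{-\zeta}.$$

Given $\sigma$, the two samples are centred Gaussian. Their covariance matrices satisfy
$$\Sigma^+_{jk}-\Sigma^-_{jk}=2\int\big(\psi(x+j)g(x+k)+g(x+j)\psi(x+k)\big)\sigma_{-x}^2\dd x=O(\ell^{J+2})$$
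uniformly in $j$, $k$ and $\sigma$. This is because each derivative of $g_i$ is bounded on $[\delta,(1+\delta)/2]$, uniformly in $i\in\Z$.

The eigenvalues of $\Sigma^\pm$ are bounded away from zero. Indeed, $\|\sum_ku_kg_k\|_2\ge C^{-1}|u|$ because $G(i\omega)\ne0$ on $[-\pi,\pi]$, whereas $\|\sum_ku_k\psi(\cdot+k)\|_2=\|\psi\|_2|u|$. The conditional Kullback--Leibler divergence is therefore at most a constant times
$$\sum_{j,k\le N}(\Sigma^+_{jk}-\Sigma^-_{jk})^2=O(N^2\ell^{2J+4})=O(\ell^4).$$
By Pinsker's inequality and averaging over $\sigma$, the total variation distance between the two sample laws tends to zero. No value of $T_N$ is within $N^{-\zeta}$ of both $\tau^+(\delta)$ and $\tau^-(\delta)$. The two error probabilities thus sum to at least $1-o(1)$. \qed

\end{document}
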